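# A Fourth-root Law for the Oracle Complexity of Smooth Strongly Convex Split Feasibility Problems with Multiple Output Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent multiple-sets split feasibility problems with multiple output sets in Hilbert spaces. The $m$ sets are assumed to be level sets of smooth strongly convex functions with condition numbers at most $\kappa$. For $m\le\kappa^2$ we give an inertial ball-relaxed method that converges strongly to the solution nearest to a given anchor. It reduces every relative constraint violation to $\varepsilon$ in $O(m^{1/4}\sqrt\kappa\,\log(1/\varepsilon))$ iterations. This bound needs no constraint qualification and is independent of the linear operators. An iteration evaluates each function and its gradient once, and solves two explicit auxiliary convex programs exactly.

We also prove that the exponent $1/4$ is best possible for deterministic methods in infinite dimension. For large $\kappa$, $4\le m\le\kappa^2$ and $\varepsilon\le\min\{2^{-11},m^{-1/2}\}$, every such method needs $m^{1/4}\kappa^{1/2-o(1)}$ rounds of evaluations in the worst case.

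**Keywords:** Split feasibility problem; Multiple output sets; Ball relaxation; Inertial acceleration; Oracle complexity; Strong convergence

**MSC:** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

The split feasibility problem of Censor and Elfving [4] asks for a point $x\in C$ with $Tx\in Q$, where $C,Q$ are closed convex sets and $T$ is a bounded linear operator. Byrne's CQ algorithm [3] solves it by projecting onto $C$ and $Q$. For level sets of convex functions, Yang [19] replaced these sets by half-spaces, and López et al. [12] removed $\|T\|$ from the step-size.

When $Q=\{q\le0\}$ and $q$ is $\varrho$-strongly convex, Yu, Zhan and Wang [20] used the smaller super-set
$$\widetilde Q=\Big\{y:\ q(\bar y)+\langle \xi,y-\bar y\rangle+\frac\varrho2\|y-\bar y\|^2\le0\Big\},\qquad \xi\in\partial q(\bar y),\tag{1.1}$$
which is a ball.

Reich et al. [16] allowed several output sets. Taddele, Sriwongsa and Kaewkhao [18] considered $s\ge1$ sets in the domain $H$ together with $r\ge1$ output sets. We count a set in the domain as an output set for the identity operator and put $m=s+r$. Their problem is then to find
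$$x\in\Omega:=\bigcap_{j=1}^mT_j^{-1}(Q_j)\ne\emptyset,\qquad Q_j=\{y\in H_j:q_j(y)\le0\},\tag{1.2}$$
where the $T_j:H\to H_j$ are bounded and linear, and $T_1=I$. They combine balls, an inertial term, a norm-free step-size and an anchor $u$ to obtain strong convergence to $P_\Omega u$. Their theorem contains no rate, and their evidence for acceleration is numerical.

Suppose that the $q_j$ are also smooth, with condition numbers at most $\kappa$. If every operator is the identity and the functions share their constants, Nesterov's minimax scheme [14, Section 2.3] needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations for any $m$. In (1.2), however, $q_j\circ T_j$ is strongly convex only in the seminorm $\|T_j\cdot\|$, and these seminorms need not be comparable.

The accelerated methods for functional constraints in [5, 11, 21] work in one norm. Their linear rates involve a Lagrange multiplier [21], or an error bound or growth constant [5, 11]. For (1.2), such quantities depend on the operators and may fail to exist. Without them, [5] gives $O(\varepsilon^{-1/2})$ iterations. The cutting-plane bound of [7] for decomposable problems depends on the dimensions of the blocks. An argument of Doikov and Nesterov [6] does carry over to arbitrary operators, but it gives the unaccelerated bound $O(\kappa\log(1/\varepsilon))$; see Remark 3.5.

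This raises the question behind [18]: how much acceleration can inertia and ball relaxation provide for arbitrary operators? We show that the answer is governed by the fourth root of the number of sets.

* For $m\le\kappa^2$, Algorithm 1 converges strongly to $P_\Omega u$, and its largest relative constraint violation after $k$ iterations is at most
$$4\exp\Big(-\frac{k}{10\,m^{1/4}\sqrt\kappa}\Big).$$
No Slater point, error bound or closed range is assumed (Theorem 3.3).

* Let $\kappa$ be large, $4\le m\le\kappa^2$ and $\varepsilon\le\min\{2^{-11},m^{-1/2}\}$. In infinite dimension, no deterministic method guarantees accuracy $\varepsilon$ in fewer than $m^{1/4}\sqrt\kappa$ rounds of evaluations, up to a factor $\kappa^{o(1)}$. For $m\le\kappa$ this factor is $O((\log\kappa)^{1/4})$ (Theorem 4.1).

These results count evaluations of the functions and their gradients. Unlike the steps in [18], our auxiliary programs have no closed form, and their arithmetic cost does depend on the operators. The lower bound does not contain the factor $\log(1/\varepsilon)$ and does not cover randomized methods.

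Several ingredients come from earlier work. The three-point step is that of accelerated level methods [10, 5]. Null steps are standard in bundle methods, analytic centres are standard in cutting-plane methods [8], and intersections of balls were used for acceleration in [2]. The lower bound uses resisting oracles [13], Nesterov's quadratic chain [14] and an exponential selection rule as in [15]. The new ingredients are the centring rule (3.2) with its acceptance test, and the recursive construction in Lemma 4.4.

Section 2 fixes the setting. Section 3 presents and analyses the algorithm. Section 4 proves the lower bound. Section 5 applies the algorithm to the generalized split feasibility problem.

## 2. Preliminaries

All Hilbert spaces are real, $P_D$ is the metric projection onto $D$, and $\log$ is the natural logarithm.

**Assumption 2.1.** The set $\Omega$ is nonempty and each $q_j:H_j\to\mathbb R$ is differentiable. There are known constants $\varrho_j>0$ and $\kappa\ge1$ such that, for all $y,y'\in H_j$,
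$$\frac{\varrho_j}2\|y'-y\|^2\le q_j(y')-q_j(y)-\langle\nabla q_j(y),y'-y\rangle\le\frac{\kappa\varrho_j}2\|y'-y\|^2 .$$

Fix a starting point $x_0\in H$. Multiplying $q_j$ by a positive number does not change $Q_j$, so we measure violations relative to
$$\omega_j=|q_j(T_jx_0)|+\frac{\|\nabla q_j(T_jx_0)\|^2}{2\varrho_j},$$
taking $\omega_j=1$ if this number is zero. Put
$$f_j(x)=\frac{q_j(T_jx)}{\omega_j},\qquad |x|_j^2=\frac{\varrho_j\|T_jx\|^2}{2\omega_j},\qquad \operatorname{res}(x)=\max_jf_j(x).$$
Assumption 2.1 gives
$$|x-y|_j^2\le f_j(x)-f_j(y)-\langle\nabla f_j(y),x-y\rangle\le\kappa|x-y|_j^2.\tag{2.1}$$
Hence
$$b_j(x;y):=f_j(y)+\langle\nabla f_j(y),x-y\rangle+|x-y|_j^2\le f_j(x).$$
The inequality $b_j(x;y)\le0$ says that $T_jx$ lies in the ball (1.1) built at $T_jy$. By the choice of $\omega_j$,
$$f_j(x_0)\le1,\qquad b_j(\cdot\,;x_0)\ge-1.\tag{2.2}$$

**Definition 2.2.** A *method* is given the spaces, the operators, $x_0$, $\kappa$ and the $\varrho_j$. In one *round* it chooses a point $y_j\in H_j$ for every $j$ and receives all $q_j(y_j)$ and $\nabla q_j(y_j)$. The points $y_j$ need not be images of a common point, and computation between rounds is unrestricted.

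We write $N(m,\kappa,\varepsilon)$ for the least number of rounds in which a deterministic method can guarantee an output $x$ with $\operatorname{res}(x)\le\varepsilon$, over all problems (1.2) satisfying Assumption 2.1.

**Lemma 2.3** ([1]). *If $D$ is nonempty, closed and convex, then $\operatorname{dist}(\cdot,D)^2$ is convex and differentiable. Its gradient $2(I-P_D)$ is $2$-Lipschitz.*

**Lemma 2.4** (Hoeffding [9]). *If $X_1,\dots,X_n$ are independent, take values in $[0,1]$ and have mean $1/2$, then $\Pr(\sum_iX_i<n/4)\le \exp(-n/8)$.*

## 3. The Proposed Algorithm and Its Convergence Analysis

Let $2\le m\le\kappa^2$ and set
$$K=\sqrt m,\qquad\gamma=\frac1{2\sqrt{\kappa K}},\qquad\tau=K\gamma .$$
Since $\sqrt2\le K\le\kappa$,
$$\kappa\gamma^2=\frac1{4K},\qquad\gamma\le\frac1{2K}<\frac38,\qquad\frac{m\gamma}K=\tau\le\frac12.\tag{3.1}$$

Fix an anchor $u\in H$ and a positive number $R\ge\operatorname{dist}(u,\Omega)$. Such an $R$ can be read off the first ball for $Q_1$, because that ball contains $\Omega$. Put $g(x)=\|x-u\|^2/R^2$.

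A *model* is a tuple $B=(B_1,\dots,B_m)$ of continuous functions on $H$ such that $B_j\le f_j$ and $B_j-|\cdot|_j^2$ is convex. Its super-set
$$X(B)=\{x:B_j(x)\le0\text{ for all }j\}$$
is closed and convex, and contains $\Omega$. For $\sigma\in(0,\infty)^m$ and $w>0$, define
$$\Phi(B,\sigma,w)=\max_{x\in X(B)}\Big\{\sum_{j=1}^m\log\Big(1-\frac{B_j(x)}{K\sigma_j}\Big)+w\,(1-g(x))\Big\}.\tag{3.2}$$
The objective is continuous and strongly concave on $X(B)$, so it has a unique maximizer $z(B,\sigma,w)$. Evaluating it at $P_\Omega u$ shows that $\Phi\ge0$.

The number $\sigma_j$ will be a reserve that absorbs the errors caused by inertia in constraint $j$. Apart from the anchor term, $z(B,\sigma,w)$ is an analytic centre in which each constraint is credited with $K$ times its reserve.

---

**Algorithm 1.**

**Step 0.** Set $B_j^0=b_j(\cdot\,;x_0)$ and $\sigma_j^0=1$ for all $j$. Set $w_0=K$ and $k=0$.

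**Step 1.** Compute
$$z_k=z(B^k,\sigma^k,w_k),\qquad y_k=(1-\gamma)x_k+\gamma z_k .$$

**Step 2.** Evaluate each $q_j$ and $\nabla q_j$ at $T_jy_k$. Compute
$$B_j^{k+1}=\max\{B_j^k,\ b_j(\cdot\,;y_k)\},\qquad\bar z_k=z(B^{k+1},\sigma^k,w_k),$$
$$v_j=-B_j^{k+1}(\bar z_k),\qquad d_j=|\bar z_k-z_k|_j^2,\qquad\delta_j=\frac{d_j}{K\sigma_j^k+v_j}.$$

**Step 3.** If $\sum_j\delta_j\le\tau$, take a *serious step*:
$$x_{k+1}=(1-\gamma)x_k+\gamma\bar z_k,\qquad\sigma_j^{k+1}=(1-\gamma)\sigma_j^k+\gamma v_j-\kappa\gamma^2d_j,\qquad w_{k+1}=w_k+\tau .$$
Otherwise take a *null step*: $(x_{k+1},\sigma^{k+1},w_{k+1})=(x_k,\sigma^k,w_k)$. Increase $k$ by one and go to Step 1.

---

If step $k-1$ is serious, then
$$y_k=x_k+(1-\gamma)(x_k-x_{k-1})+\gamma(z_k-\bar z_{k-1}).$$
Thus the method is inertial, with the constant factor $1-\gamma$.

**Lemma 3.1.** *Let $z=z(B,\sigma,w)$ and $v_j=-B_j(z)$. Let $x\in X(B)$ and $\hat v_j=|x-z|_j^2-B_j(x)$. Then*
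$$\sum_j\frac{\hat v_j-v_j}{K\sigma_j+v_j}\le w\,(g(x)-g(z)).\tag{3.3}$$
*Moreover, for every $\sigma'\in(0,\infty)^m$,*
$$\sum_j\log\Big(1+\frac{\hat v_j}{K\sigma_j'}\Big)+w(1-g(x))\le\Phi(B,\sigma,w)+\sum_j\Big[\frac{K(\sigma'_j-\sigma_j)}{K\sigma_j+v_j}-\log\frac{\sigma'_j}{\sigma_j}\Big].\tag{3.4}$$

*Proof.* For $t\in[0,1]$, the point $z^t=z+t(x-z)$ lies in $X(B)$. By convexity of $B_j-|\cdot|_j^2$ and of $g$,
$$-B_j(z^t)\ge(1-t)v_j-tB_j(x)+t(1-t)|x-z|_j^2,\qquad g(z^t)\le(1-t)g(z)+tg(x).$$
Insert these bounds into the objective of (3.2). The resulting smooth function of $t$ is at most $\Phi(B,\sigma,w)$, with equality at $t=0$. Its derivative at $0$ is therefore nonpositive, which is (3.3).

By concavity of the logarithm,
$$\log(K\sigma'_j+\hat v_j)\le\log(K\sigma_j+v_j)+\frac{K(\sigma_j'-\sigma_j)+\hat v_j-v_j}{K\sigma_j+v_j}.$$
Summing over $j$ and using (3.3) gives (3.4). ∎

**Lemma 3.2.** *All $\sigma_j^k$ are positive, so Algorithm 1 is well defined. The number $a_k$ of serious steps among the first $k$ steps satisfies $k\le5a_k+3/\gamma$.*

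*Proof.* Suppose that $\sigma^k>0$ and write $\Phi_k=\Phi(B^k,\sigma^k,w_k)$. Apply (3.4) to the model $B^k$, with $x=\bar z_k$ and $\sigma'=\sigma=\sigma^k$. Since $-B_j^k(\bar z_k)\ge v_j$, we obtain
$$\Phi(B^{k+1},\sigma^k,w_k)+\sum_j\log(1+\delta_j)\le\Phi_k.\tag{3.5}$$
In a null step, $\sum_j\log(1+\delta_j)\ge\log(1+\tau)\ge3\tau/4$. Hence
$$\Phi_{k+1}\le\Phi_k-\tfrac34\tau.\tag{3.6}$$

Consider a serious step, and put $p_j=v_j/\sigma_j^k\ge0$ and $\rho_j=\sigma_j^{k+1}/\sigma_j^k$. By (3.1),
$$\rho_j=1-\gamma+\gamma p_j-\frac{\delta_j}4-\frac{\delta_jp_j}{4K}.$$
Since $\delta_j\le K\gamma$,
$$1-\gamma-\frac{\delta_j}4+\frac34\gamma p_j\le\rho_j\le1+\frac{p_j}K.\tag{3.7}$$
In particular $\rho_j\ge1/2$, which proves positivity.

Apply (3.4) to the model $B^{k+1}$, with $\sigma=\sigma^k$ and $\sigma'=\sigma^{k+1}$. Discard the terms $|x-\bar z_k|_j^2$ and maximize over $x$. Together with (3.5), this gives
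$$\Phi(B^{k+1},\sigma^{k+1},w_k)\le\Phi_k+\sum_jh_j,\qquad h_j=\frac{K(\rho_j-1)}{K+p_j}-\log\rho_j .$$

If $\rho_j\ge1$, the upper bound in (3.7) gives $h_j\le(\rho_j-1)/\rho_j-\log\rho_j\le0$.

If $\rho_j<1$, we use $-\log\rho\le(1-\rho)+(1-\rho)^2$ for $\rho\in[1/2,1]$ to get
$$h_j\le(1-\rho_j)\frac{p_j}{K+p_j}+(1-\rho_j)^2 .$$
By (3.7) and the inequality $p(1-3p/4)\le1/3$, the first term is at most $\gamma/(3K)+\delta_j/4$. The second is at most
$$(\gamma+\delta_j/4)^2\le2\gamma^2+\delta_j^2/8\le\gamma/K+\delta_j/16 .$$

Consequently,
$$\sum_jh_j\le\frac{4m\gamma}{3K}+\frac5{16}\tau\le2\tau .$$
Since $g\ge0$, increasing $w$ by $\tau$ increases $\Phi$ by at most $\tau$. So in a serious step
$$\Phi_{k+1}\le\Phi_k+3\tau.\tag{3.8}$$

By (2.2), $\Phi_0\le m\log(1+1/K)+K\le2K$. Summing (3.6) and (3.8) yields
$$0\le\Phi_k\le2K+3\tau a_k-\tfrac34\tau(k-a_k).$$
As $K/\tau=1/\gamma$, it follows that $k\le5a_k+8/(3\gamma)$. ∎

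**Theorem 3.3.** *Let Assumption 2.1 hold and let $2\le m\le\kappa^2$. The sequence $\{x_k\}$ generated by Algorithm 1 converges strongly to $P_\Omega u$. For all $k\ge0$ and all $j$,*
$$\operatorname{res}(x_k)\le\varepsilon_k:=4\exp\Big(-\frac k{10\,m^{1/4}\sqrt\kappa}\Big),\qquad\operatorname{dist}(T_jx_k,Q_j)^2\le\frac{2\omega_j}{\varrho_j}\,\varepsilon_k.\tag{3.9}$$
*In particular, $N(m,\kappa,\varepsilon)\le2+10\,m^{1/4}\sqrt\kappa\,\log(4/\varepsilon)$ for $0<\varepsilon<1$.*

*Proof.* Consider a serious step, and let $l_j$ be the linearization of $f_j$ at $y_k$. Then $l_j(x_k)\le f_j(x_k)$ and $l_j(\bar z_k)\le B_j^{k+1}(\bar z_k)=-v_j$. Since $x_{k+1}-y_k=\gamma(\bar z_k-z_k)$, inequality (2.1) gives
$$f_j(x_{k+1})\le l_j(x_{k+1})+\kappa\gamma^2d_j\le(1-\gamma)f_j(x_k)-\gamma v_j+\kappa\gamma^2d_j .$$
Adding the definition of $\sigma_j^{k+1}$, we find
$$f_j(x_{k+1})+\sigma_j^{k+1}\le(1-\gamma)\big(f_j(x_k)+\sigma_j^k\big).$$
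Null steps leave this sum unchanged. By (2.2) and Lemma 3.2,
$$f_j(x_k)\le2(1-\gamma)^{a_k}\le2\exp\Big(\frac35-\frac{\gamma k}5\Big)\le\varepsilon_k .$$
The bound on $N$ follows because $x_k$ uses $k+1$ rounds.

For the distance estimate, let $y\notin Q_j$ and $p=P_{Q_j}y$. The function $q_j$ is positive on the segment $(p,y]$, so $q_j(p)=0$ and $\langle\nabla q_j(p),y-p\rangle\ge0$. Strong convexity gives $q_j(y)\ge\frac{\varrho_j}2\|y-p\|^2$. This proves (3.9).

Finally, let $x^*=P_\Omega u$. Apply (3.3) with $z=\bar z_k$ and $x=x^*$. Its left side is at least $-m$, so $g(\bar z_k)\le g(x^*)+m/w_k$. In each serious step, therefore,
$$g(x_{k+1})-g(x^*)\le(1-\gamma)\big(g(x_k)-g(x^*)\big)+\gamma m/w_k .$$
By Lemma 3.2 there are infinitely many serious steps, and $w_k\to\infty$. Hence
$$\limsup_{k\to\infty}\|x_k-u\|\le\|x^*-u\|.$$
By (3.9) and weak lower semicontinuity, every weak cluster point of $\{x_k\}$ lies in $\Omega$ and is at least as close to $u$ as $x^*$ is. Thus $x_k\rightharpoonup x^*$. The identity
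$$\|x_k-x^*\|^2=\|x_k-u\|^2-\|x^*-u\|^2-2\langle x_k-x^*,x^*-u\rangle$$
now shows that $x_k\to x^*$. ∎

**Remark 3.4.** The fourth root comes from two competing requirements. The reserves absorb the inertial errors when $\kappa\gamma^2K$ is bounded and $\tau$ is of order $K\gamma$. The decay of the reserves raises $\Phi$ by at most a multiple of $m\gamma/K$ per serious step, while a null step lowers it by a multiple of $\tau$. Balancing these amounts gives $K=\sqrt m$ and $1/\gamma\asymp m^{1/4}\sqrt\kappa$.

**Remark 3.5.** For any $m$, choose $z_k$ with $b_j(z_k;x_k)\le0$ for all $j$, and put $x_{k+1}=x_k+(z_k-x_k)/\kappa$. By (2.1),
$$f_j(x_{k+1})\le(1-1/\kappa)f_j(x_k)+b_j(z_k;x_k)/\kappa\le(1-1/\kappa)f_j(x_k).$$
Hence $N(m,\kappa,\varepsilon)\le\lceil\kappa\log(1/\varepsilon)\rceil$ for $0<\varepsilon<1$. This is the argument of [6, Theorem 2], applied with one seminorm per constraint.

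## 4. The Lower Complexity Bound

**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge2^{13}$, $m\ge4$, $\nu=\min\{\sqrt m,\kappa\}$ and $0<\varepsilon\le\min\{2^{-11},1/\nu\}$. Then*
$$N(m,\kappa,\varepsilon)\ge\sqrt{\kappa\nu}\ \exp\big(-C(\log\log\kappa)^2\big).\tag{4.1}$$
*If also $m\le\kappa$, then*
$$N(m,\kappa,\varepsilon)\ge c\,\frac{m^{1/4}\sqrt\kappa}{(\log\kappa)^{1/4}}.\tag{4.2}$$

Throughout this section,
$$E=\ell_2,\qquad x_0=0,\qquad\lambda=\kappa-1,\qquad\eta=4\varepsilon,\qquad n=\lceil9\log\kappa\rceil .$$
Call a function *admissible* if it has the form
$$q(y)=\|y\|^2-4\langle b,y\rangle+\lambda h(y),$$
where $\|b\|=1$, $h\ge0$ is convex, $h(0)=0$, and $\nabla h$ is $2$-Lipschitz. Such a function satisfies the inequalities of Assumption 2.1 with $\varrho=2$. It has $q(0)=0$ and $\omega=4$, so relative accuracy $\varepsilon$ means $q\le\eta$.

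We build systems of constraints that conceal, for a prescribed number of rounds, whether a given direction is feasible.

**Definition 4.2.** A *gate* of size $\mu$, delay $\Delta$ and leakage $(\theta,\beta)$ consists of a Hilbert space $G=E\oplus\mathbb R\oplus G'$ with elements $x=(a,t,x')$, bounded operators $T_1,\dots,T_\mu$ defined on $G$, and a rule for answering queries to $\mu$ functions. It operates as follows.

The gate is initially idle. Between two rounds it may be *started* with a *key*. The key can be any unit vector $e\in E$ orthogonal to a certain finite set determined by the past. Exactly $\Delta$ rounds later, the gate is told to be *open* or *closed*. It then fixes admissible functions $q_1,\dots,q_\mu$ that agree with all its answers so far, and uses them from then on. These functions have the following properties.

* **(O)** If the gate is open, there is $x=(e,1,x')$ with $q_j(T_jx)\le0$ for all $j$. Its norm is bounded independently of the queries.
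* **(C)** If the gate is closed, every $x=(a,t,x')$ with $q_j(T_jx)\le\eta$ for all $j$ satisfies $\langle e,a\rangle\le\theta t+\beta$.

An idle gate can also be told to fix admissible functions agreeing with its answers. All these requirements apply only when the functions are fixed within the first $\kappa$ rounds.

**Lemma 4.3.** *For every integer $M\ge1$ and every $\theta\in(0,1]$, there is a gate of size $1$, delay $M$ and leakage $\big(\theta,\ \eta+8M^2/(\theta\lambda)\big)$.*

*Proof.* Let $G=E\oplus\mathbb R\oplus E$ and $T_1(a,t,x')=(a/\sqrt M,t,x')$. Write a query as $y=(y',t,y'')$. While idle, the gate answers according to $\|y\|^2-4t$. The key $e$ must be orthogonal to the components $y'$ of all earlier queries.

In the $i$-th round after the start, the gate sees the query and then chooses a unit vector $e_i\in E$. It takes $e_i$ orthogonal to $e_1,\dots,e_{i-1}$ and to the components $y''$ of all queries so far. Put $\xi_0=\langle e,y'\rangle$ and $\xi_i=\langle e_i,y''\rangle$. The final function is $q_1(y)=\|y\|^2-4t+\lambda h(y)$, where
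$$h(y)=\frac14\sum_{i=1}^M(\xi_{i-1}-\xi_i)^2+\frac\chi4\,\xi_M^2 .$$
Here $\chi=0$ if the gate is open and $\chi=1$ if it is closed. The quadratic form $h$ satisfies $0\le h\le\|\cdot\|^2$, so $q_1$ is admissible. A gate that is never started takes $h=0$.

At an idle query, all $\xi_i$ vanish. At the $i$-th query after the start, $\xi_i=\dots=\xi_M=0$. The value and gradient there depend only on $e,e_1,\dots,e_i$, and not on $\chi$. So the gate can answer each query when it is asked.

For (O), take $x=(e,1,M^{-1/2}\sum_{i=1}^Me_i)$. Then $h(T_1x)=0$ and $\|T_1x\|^2\le3$.

For (C), put $\zeta=\langle e,a\rangle$. Since $\xi_0=\sum_i(\xi_{i-1}-\xi_i)+\xi_M$, the Cauchy–Schwarz inequality gives
$$h(T_1x)\ge\frac{\zeta^2}{4M(M+1)}\ge\frac{\zeta^2}{8M^2}.$$
Thus $q_1(T_1x)\le\eta$ implies $\lambda\zeta^2/(8M^2)\le4t+\eta$. By the arithmetic–geometric mean inequality,
$$\zeta\le\frac\theta4\cdot\frac{\lambda\zeta^2}{8M^2}+\frac{8M^2}{\theta\lambda}\le\theta t+\eta+\frac{8M^2}{\theta\lambda}.\qquad∎$$

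Lengthening this chain by a factor $\ell$ multiplies the main term of $\beta$ by $\ell^2$. The next lemma multiplies the delay by $\ell$ at the price of a factor of order $\ell$ in $\beta$ and an additive term. It uses $2n\ell^2$ copies of the gate.

**Lemma 4.4.** *Suppose there is a gate of size $\mu$, delay $\Delta$ and leakage $(\theta,\beta)$, with $0<\theta\le1/16$ and $\beta\ge\eta$. For every integer $\ell\ge1$, there is a gate of size at most $3n\ell^2\mu$, delay $\ell\Delta$ and leakage*
$$\Big(16\theta,\ \ 5\ell\beta+\frac{9\ell^2}{\theta\lambda}\Big).$$

*Proof.* **Step 1: the constraints.** Take $2n\ell^2$ copies of the given gate, called *children* and indexed by $\alpha$. Arrange them in $\ell$ *phases*, each consisting of $n$ *slots*, with $\ell$ pairs of children in each slot.

The new space is $E\oplus\mathbb R\oplus\bigoplus_\alpha G_\alpha$. Its elements are $x=(a,t,(x_\alpha)_\alpha)$, with $x_\alpha=(a_\alpha,t_\alpha,x'_\alpha)$. Keep all constraints of the children, and add one with the operator
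$$T_0x=y=\big(a,t,(a_\alpha,t_\alpha)_\alpha\big),\qquad\|y\|^2=\|a\|^2+t^2+\frac1{n\ell}\sum_\alpha\big(\|a_\alpha\|^2+t_\alpha^2\big).$$
Its function will be
$$q_0(y)=\|y\|^2-4t+\lambda\operatorname{dist}(y,D)^2,\tag{4.3}$$
where $D$ is closed and convex and contains $0$. By Lemma 2.3, $q_0$ is admissible. The size is $1+2n\ell^2\mu\le3n\ell^2\mu$.

**Step 2: the answers.** The children answer their own queries. For $q_0$, maintain a finite list $A$, initially containing only $0$, and a nonempty closed convex set $F$ that can only shrink. Initially,
$$F=\Big\{y:\ \|y\|\le2,\ t=1,\ \text{all }t_\alpha\ge0,\ \sum_{\alpha\in\text{slot}}t_\alpha\le1\text{ for every slot}\Big\}.\tag{4.4}$$

Answer a query $y$ using (4.3) with the current set $D=\operatorname{conv}(A\cup F)$, which is weakly compact. Then choose $p\in F$ such that $P_Dy\in\operatorname{conv}(A\cup\{p\})$, and append $p$ to $A$. We call $p$ a *record*. There are at most $\kappa$ records.

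The sets $D$ decrease, and $\operatorname{conv}A$ contains every projection returned so far. Hence each earlier query has the same projection onto every closed convex set lying between $\operatorname{conv}A$ and $\operatorname{conv}(A\cup F)$. By Lemma 2.3, every such set reproduces all earlier answers.

If the new gate is never started, it fixes $D=\operatorname{conv}A$ and tells its children to fix their functions.

**Step 3: the phases.** The key $e$ must be orthogonal to the components $a$ of all existing records. At the start, add the condition $a=e$ to $F$. Then run the $\ell$ phases in order, each for $\Delta$ rounds.

For a record $p$, let $\pi(p)$ be the sum of $t_\alpha(p)$ over the children started after $p$ was recorded. At the beginning of a phase, go through its slots. In each slot start one pair, chosen to minimize the resulting value of
$$W=\sum_{\text{records }p}2^{\pi(p)}.$$
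Give each started child a permitted key $e_\alpha$ that is also orthogonal to $a_\alpha(p)$ for all existing records $p$. For each started pair $\{\alpha,\alpha'\}$, add to $F$ the conditions
$$\langle e_\alpha,a_\alpha\rangle\ge0,\qquad\langle e_{\alpha'},a_{\alpha'}\rangle\ge0,\qquad\langle e_\alpha,a_\alpha\rangle+\langle e_{\alpha'},a_{\alpha'}\rangle=1.\tag{4.5}$$

At the end of the phase, close one child of each of these $n$ pairs and open the other. Make the choice so that every record $p$ created during this phase satisfies
$$\sum_{\alpha\text{ closed in this phase}}\langle e_\alpha,a_\alpha(p)\rangle\ge n/4.\tag{4.6}$$
Such a choice exists. Indeed, by (4.5) and Lemma 2.4, independent uniform choices fail with probability at most $\kappa\exp(-n/8)<1$.

Then add to $F$ the conditions $(a_\alpha,t_\alpha)=(e_\alpha,1)$ for the opened children of this phase, and $(a_\alpha,t_\alpha)=(0,0)$ for all its other children.

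The set $F$ remains nonempty. It contains the point with $(a,t)=(e,1)$, with $(a_\alpha,t_\alpha)=(e_\alpha,1)$ for every opened child and for one child of every running pair, and with all other components zero. This point has squared norm at most $4$. After the last phase, $F$ consists of a single point $y^*$, and $\|y^*\|^2=4$.

At that time, tell the idle children to fix their functions. Take $D=\operatorname{conv}(A\cup\{y^*\})$ if the new gate is open, and $D=\operatorname{conv}A$ if it is closed.

To verify (O), take $(a,t)=(e,1)$. Let $x_\alpha$ be the point provided by (O) for each opened child, and let $x_\alpha=0$ for every other child. All constraints of the children hold. Moreover, $T_0x=y^*$ and $q_0(y^*)=0$.

**Step 4: two inequalities for the records.** Let $S$ be the set of closed children, so that $|S|=n\ell$. The linear functionals
$$\zeta(y)=\langle e,a\rangle,\qquad Z(y)=\frac1{n\ell}\sum_{\alpha\in S}\langle e_\alpha,a_\alpha\rangle,\qquad U(y)=\frac1{n\ell}\sum_{\alpha\in S}t_\alpha$$
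have norm at most $1$. We claim that
$$\zeta\le4\ell Z\quad\text{and}\quad\ell U\le3t\qquad\text{on }\operatorname{conv}A.\tag{4.7}$$
Both inequalities hold at $0$, so it suffices to check the records.

A record created before the start has $\zeta=Z=0$, by the choice of the keys. A record created during a phase has $\zeta=1$. Closed children of earlier phases contribute nothing to its value of $Z$, because of the conditions added to $F$. Those of later phases contribute nothing, by the choice of their keys. So (4.6) gives $Z\ge1/(4\ell)$.

For the second inequality, consider the choice of a pair in one slot. For a fixed record $p$, the $\ell$ possible increments of $\pi(p)$ are nonnegative and have sum at most $1$, by (4.4). Since $2^v\le1+v$ on $[0,1]$, averaging over the pairs shows that the chosen pair multiplies $W$ by at most $1+1/\ell$. Each new record adds $1$ to $W$. Hence, at the end,
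$$W\le\kappa(1+1/\ell)^{n\ell}\le\kappa\exp(n),\qquad\text{so}\qquad\pi(p)\le\frac{\log\kappa+n}{\log2}\le2n .$$

In the sum $\sum_{\alpha\in S}t_\alpha(p)$, phases completed before $p$ was recorded contribute $0$. The phase then in progress, if any, contributes at most $n$. Later phases contribute at most $\pi(p)$. Thus $\ell U(p)\le3=3t(p)$, which proves (4.7).

**Step 5: the leakage.** Suppose the new gate is closed, and let $x$ satisfy all its constraints up to $\eta$. Put $y=T_0x$ and $\delta=\operatorname{dist}(y,D)$. By (4.3), $\lambda\delta^2\le4t+\eta$. By (4.7), at the point $y$ we have
$$\zeta\le4\ell Z+5\ell\delta,\qquad\ell U\le3t+4\ell\delta .$$
Averaging (C) over the children in $S$ gives $Z\le\theta U+\beta$. Since $\theta\le1/16$, it follows that
$$\zeta\le12\theta t+4\ell\beta+6\ell\delta .$$
Finally,
$$6\ell\delta\le\theta\lambda\delta^2+\frac{9\ell^2}{\theta\lambda}\le4\theta t+\theta\eta+\frac{9\ell^2}{\theta\lambda},$$
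and $\theta\eta\le\ell\beta$. This proves (C) with the stated leakage. ∎

**Lemma 4.5.** *Let $d\ge0$ be an integer, let $\Gamma=2^{11}\cdot112^d$, and let $M\ge2$ and $L\ge1$ be powers of two. Suppose that*
$$M^2L\le M^{2^{d+1}},\qquad\Gamma M^2L\le\kappa,\qquad\Gamma L\varepsilon\le1,\qquad4(3n)^dL^2\le m.\tag{4.8}$$
*Then $N(m,\kappa,\varepsilon)>ML$.*

*Proof.* Put $L_0=1$ and, for $1\le i\le d$,
$$\ell_i=\min\{M^2L_{i-1},\ L/L_{i-1}\},\qquad L_i=\ell_iL_{i-1}.$$
All these numbers are powers of two. Until $L_i$ reaches $L$, the number $M^2L_i$ is squared at each step. So the first condition in (4.8) gives $L_d=L$.

Begin with the gate of Lemma 4.3 for $\theta_0=16^{-d-1}$, which has $\beta_0=\eta+8M^2/(\theta_0\lambda)$. Apply Lemma 4.4 successively with $\ell_1,\dots,\ell_d$. The resulting leakages $(\theta_i,\beta_i)$ satisfy $\theta_i=16^i\theta_0\le1/16$ and
$$\beta_i\le5\ell_i\beta_{i-1}+\frac{9M^2L_i}{\theta_0\lambda}\le5\ell_i\beta_{i-1}+2L_i\beta_0 .$$
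By induction, $\beta_i\le7^iL_i\beta_0$. Using $\lambda\ge\kappa/2$ and (4.8), we get
$$\beta_d\le4\cdot7^dL\varepsilon+\frac{256\cdot112^dM^2L}\kappa\le\frac14 .$$
We have obtained a gate, on a space $G$, of size at most $(3n)^dL^2$, delay $ML$ and leakage $(1/16,1/4)$.

Take two copies of this gate on $H=G\oplus G$, and start both before the first round with a fixed key $e$. Write the two components of $x\in H$ as $x^i=(a^i,t^i,\dots)$ for $i=1,2$. Add the constraint given by
$$Tx=\big(10\langle e,a^1+a^2\rangle,\ t^1,\ t^2\big),\qquad q(y)=\|y-(10,0,0)\|^2-1,\tag{4.9}$$
for which $\omega=199$. Add also the constraint $\|x\|^2-R_0^2\le0$ with the identity operator, where $R_0$ exceeds the norm bound in (O). List it first, and repeat it until there are exactly $m$ constraints. The last condition in (4.8) allows this.

Run any deterministic method for $ML$ rounds, and let $x$ be its output. Close a gate $i$ for which $\langle e,a^i\rangle$ is largest, and open the other. This fixes a problem that agrees with all answers, so the method also outputs $x$ on that problem. The problem is consistent: take the point from (O) in the open gate and $0$ in the closed one.

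Suppose that $\operatorname{res}(x)\le\varepsilon$. Since $199\varepsilon\le1$, (4.9) gives $\|Tx-(10,0,0)\|^2\le2$. Thus $t^i\le\sqrt2$ and
$$\langle e,a^i\rangle\ge\tfrac12\big(1-\sqrt2/10\big)>0.42 .$$
But (C) gives $\langle e,a^i\rangle\le\sqrt2/16+1/4<0.34$, a contradiction. ∎

*Proof of Theorem 4.1.* Given $d$ and $L$ with $4\Gamma L\le\kappa$, let $M$ be the largest power of two with $\Gamma M^2L\le\kappa$. Then
$$M\ge2,\qquad M^2>\frac\kappa{4\Gamma L},\qquad ML>\frac12\sqrt{\frac{\kappa L}\Gamma}.\tag{4.10}$$
Taking $d=0$ and $L=1$ in Lemma 4.5 gives
$$N(m,\kappa,\varepsilon)\ge\sqrt\kappa/128.\tag{4.11}$$

Now let either $d=\lceil\log_2\log_2\kappa\rceil$, or $d=1$ and $m\le\kappa$. Put $\Lambda=4\Gamma(3n)^{d/2}$. We claim that
$$N(m,\kappa,\varepsilon)\ge\sqrt{\frac{\kappa\nu}{8\Gamma\Lambda}}\ge\frac{\sqrt{\kappa\nu}}{6\,\Gamma\,(3n)^{d/4}}.\tag{4.12}$$

If $\nu<\Lambda$, this follows from (4.11). Otherwise, let $L$ be the largest power of two not exceeding $\nu/\Lambda$. Then $4\Gamma L\le\kappa$, and the last three conditions in (4.8) hold.

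It remains to check the first condition. For the first choice of $d$, we have $M^{2^{d+1}}\ge\kappa\ge M^2L$. For the second, $4\Gamma L^2\le m\le\kappa$, so (4.10) gives $L\le M^2$. Lemma 4.5 and (4.10) now yield (4.12).

The two choices of $d$ in (4.12) give (4.1) and (4.2), respectively. ∎

Theorem 3.3, Remark 3.5 and Theorem 4.1 together determine the complexity exponent for every polynomial number of sets.

**Corollary 4.6.** *Fix $\alpha>0$ and $b\ge1$. As $\kappa\to\infty$,*
$$N\big(\lceil\kappa^\alpha\rceil,\kappa,\kappa^{-b}\big)=\kappa^{\min\{\frac12+\frac\alpha4,\ 1\}+o(1)}.$$

At these accuracies, a deterministic method can therefore improve on the non-inertial bound by a power of $\kappa$, uniformly over the operators, exactly when $\alpha<2$.

## 5. Application to the Generalized Split Feasibility Problem

Let $A_j:H_j\to H_{j+1}$, $1\le j<r$, be bounded linear operators. The generalized split feasibility problem of Reich and Tuyen [17] asks for $x\in H_1$ with
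$$x\in Q_1,\quad A_1x\in Q_2,\quad\dots,\quad A_{r-1}\cdots A_1x\in Q_r.\tag{5.1}$$
It is the case of (1.2) with $m=r$, $T_1=I$ and $T_j=A_{j-1}\cdots A_1$. Theorem 3.3 gives the following result.

**Corollary 5.1.** *Suppose that (5.1), with $Q_j=\{q_j\le0\}$, satisfies Assumption 2.1, and let $2\le r\le\kappa^2$. Then Algorithm 1 converges strongly to the solution nearest to $u$. For all $j$ and $k$,*
$$q_j(T_jx_k)\le4\,\omega_j\exp\Big(-\frac k{10\,r^{1/4}\sqrt\kappa}\Big).$$

The norms and condition numbers of the products $T_j$ may grow exponentially along the chain, but they do not affect this rate.
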